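\documentclass[a4paper,leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sel}{\mathcal{S}}
\DeclareMathOperator*{\osc}{osc}

\title{Long-run prices in a strategic model of trade between many regions: small shocks and the law of one price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the trade model of Iordanov, Stoyanov and Vassilev for any number of regions, with positive transportation costs, markets that serve nearer customers first, and independent multiplicative Brownian shocks to prices. We prove that prices have a unique stationary distribution and that its small-noise limits obey a zero--one law. If no difference between autarky prices exceeds the corresponding transportation cost, prices concentrate at autarky. In every other case, with probability one in the limit, trade takes place and the law of one price fails. For two regions with symmetric costs the limit is computed exactly. When there is trade, its volume is uniformly distributed between zero and the competitive level.
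\end{abstract}

\section{Introduction}

In the spatial equilibrium of Enke \cite{Enk} and Samuelson \cite{Sam}, the prices of a good in two regions differ by at most the cost of shipping it. The present work asks whether this \emph{law of one price} emerges when consumers trade out of equilibrium and prices respond only to unsold goods and unspent money.

Iordanov, Stoyanov and Vassilev \cite{ISV} formulated such a process for two regions, with local consumers served first. They found a whole curve of Lyapunov stable steady states, some of which obey the law of one price and some of which do not. They then added random shocks to prices. Well-posedness of the perturbed system was left as a hypothesis, and their simulations suggested that under small shocks prices remain near a steady state. This leaves open which steady states are actually observed in the long run.

We address this question for any number of regions and arbitrary positive incomes, supplies and transportation costs. Each market serves its customers in increasing order of transportation cost, and the shocks are independent and multiplicative, as in \cite{ISV}. Two outcomes are possible as the shocks vanish. If the autarky prices satisfy the law of one price, the economy concentrates at autarky. Otherwise trade takes place with probability one, and every group of trading regions contains an importer whose local price is strictly higher than the delivered price of every shipment within the group. Thus, in the limit, \emph{the law of one price holds only when there is no trade}.

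For the original two-region model we obtain the whole limit distribution. If the competitive equilibrium involves trade, the long-run volume of trade is uniform between zero and the competitive volume. On average exactly half of the competitive trade is missing, whatever the parameters.

The intuition is as follows. Suppose that an import exactly exhausts both the buyer's budget and the seller's stock. A shock in one direction may leave the buyer with money, which raises the price in his own region. A shock in the other direction may leave the seller with goods, which lowers the price in hers. These corrections act on different prices and cannot cancel, so the economy moves away. It stays only where both corrections act on the same price, that is, where the last purchase is a domestic one. Imports must then be strictly cheaper than the local good.

Selection by vanishing noise goes back to Foster and Young \cite{FY}, and was applied to spatial models with a potential function in \cite{OAK}. Rabani and Schulman \cite{RS} study noisy t\^atonnement on a network near a unique competitive equilibrium and find Gaussian fluctuations around it. Here the steady states are equilibria with rationing, in the spirit of Dr\`eze \cite{Dre}, and are not isolated. The standard result on small noise near a manifold of rest points is Katzenberger's theorem \cite{Kat}. It requires a smooth drift, whereas ours has kinks on the set of steady states and jumps across many hyperplanes. Kulik and Pilipenko \cite{KP} treat a drift that is singular along one hyperplane. Our argument uses essentially only the sign of the drift, together with an induction on the delivered price.

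Section \ref{sec:model} sets up the model and section \ref{sec:eq} solves the one-period game. Section \ref{sec:shocks} deals with well-posedness and ergodicity. Section \ref{sec:limit} contains the main result, Theorem \ref{thm:main}, and section \ref{sec:volume} derives the uniform law. The longer proofs are given in the appendix.

\section{The model}\label{sec:model}

There are $n\ge2$ regions and one perishable good. In each period consumer $i$ has income $Y_i>0$, and market $j$ offers the quantity $q_j>0$ at the price $p_j$. Prices range over $\Omega=(0,\infty)^n$. A unit from market $j$ costs consumer $i$ the \emph{delivered price}
\[
c_{ij}=p_j+\rho_{ij},\qquad \rho_{ii}=0,\qquad \underline\rho:=\min_{i\ne j}\rho_{ij}>0 .
\]
The pair $(i,j)$ is \emph{domestic} if $i=j$ and \emph{foreign} otherwise. The costs need not be symmetric or satisfy the triangle inequality.

Market $j$ serves consumers in increasing order of $\rho_{ij}$, and follows an arbitrary fixed priority among consumers with equal costs. We write $k\succ_j i$ if $k$ is served before $i$, and $k\succeq_j i$ if $k=i$ is also allowed. Consumer $i$ places orders $x_{ij}\ge0$ with $\sum_jc_{ij}x_{ij}\le Y_i$. The quantity available to him in market $j$ is
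\begin{equation}\label{eq:avail}
A_{ij}=\Big(q_j-\sum_{k\succ_j i}x_{kj}\Big)^+ ,
\end{equation}
and his payoff is $\sum_j\min(x_{ij},A_{ij})$. As in \cite{ISV}, two rules select among his best replies:
\begin{itemize}
\item[SR1] \textbf{(Expenditure minimization)} He chooses a cheapest best reply.
\item[SR2] \textbf{(Home bias)} Among markets with equal delivered prices he uses the local one first, and then the others in the order of their indices.
\end{itemize}

We shall see that this gives a unique Nash equilibrium $x(p)$. Let
\[
u_i=Y_i-\sum_jc_{ij}x_{ij},\qquad s_j=q_j-\sum_ix_{ij}
\]
be the unspent income and the unsold supply. The continuous-time adjustment rule of \cite{ISV} is
\begin{equation}\label{eq:drift}
\dot p_j=b_j(p):=\frac{u_j-p_js_j}{q_j}.
\end{equation}
A price vector is a \emph{steady state} if all $u_i$ and $s_j$ vanish. The only steady state without trade is the vector $a$ of \emph{autarky prices} $a_j=Y_j/q_j$.

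The law of one price holds on the closed set
\[
\LL=\{p\in\Omega:\ p_i\le p_j+\rho_{ij}\text{ for all }i,j\}.
\]
In a \emph{competitive equilibrium} markets clear, incomes are spent, and each consumer buys only at his lowest delivered price. Autarky is competitive exactly when $a\in\LL$. If the costs satisfy the triangle inequality, all competitive prices lie in $\LL$. Indeed, if $k$ buys in market $i$, then $p_i+\rho_{ki}\le p_j+\rho_{kj}\le p_j+\rho_{ki}+\rho_{ij}$.

\section{Existence and form of equilibrium}\label{sec:eq}

Call a list of the $n^2$ pairs \emph{admissible} at $p$ if delivered prices do not decrease along it and each market meets its customers in priority order. In the \emph{standard} list, pairs with equal prices are arranged with the domestic ones first, and the others by the index of the market and then by priority.

To \emph{run} a list, we go through it and let consumer $i$ buy as much as he can at the pair $(i,j)$. If he arrives with money $M_{ij}$ and finds the stock $A_{ij}$, he buys
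\begin{equation}\label{eq:greedy}
x_{ij}=\min(A_{ij},\,M_{ij}/c_{ij}).
\end{equation}
This is the greedy construction known from matching with globally ranked pairs \cite{ALMO,ERS}. For related allocations in Fisher markets with priorities see \cite{LT}.

\begin{proposition}\label{prop:NE}
For every $p\in\Omega$ there is exactly one Nash equilibrium in which all consumers follow SR1 and SR2. It is obtained by running the standard list.
\end{proposition}

\begin{proof}
Fix the orders of the other consumers. By SR1, consumer $i$ never orders more than $A_{ij}$. He maximizes his consumption by taking the available quantities in increasing order of $c_{ij}$, and by SR2 he does so in the order of the standard list. Hence the equilibria in question are the solutions of \eqref{eq:greedy}, with $M_{ij}$ equal to $Y_i$ less his earlier expenditure. The right-hand side involves only earlier pairs, so there is exactly one solution.
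\end{proof}

From now on $x$, $M$ and $A$ refer to the standard list unless stated otherwise. The pair $(i,j)$ leaves the consumer and the market with
\begin{equation}\label{eq:update}
(M_{ij}-c_{ij}A_{ij})^+\qquad\text{and}\qquad (A_{ij}-M_{ij}/c_{ij})^+,
\end{equation}
respectively. One of these is zero, so $u_is_j=0$ for all $i,j$. In particular, the steady states are exactly the zeros of $b$. Put $e_j=M_{jj}-p_jq_j$. Since $A_{jj}=q_j$,
\begin{equation}\label{eq:sign}
e_j\ge0\ \Rightarrow\ s_j=0\ \Rightarrow\ b_j\ge0,\qquad
e_j\le0\ \Rightarrow\ u_j=0\ \Rightarrow\ b_j\le0 .
\end{equation}
A region can export only if $e_j<0$. We call region $j$ an \emph{anchor} if $e_j=0$. Its consumer then spends the last of his money on exactly the whole local supply.

The equilibrium need not be continuous in $p$, and we next locate its discontinuities. The numbers $c_{ij}$ are the \emph{levels} of $p$. For $c>0$, let $M_i^c$ and $R_j^c$ be the money and the stock left after all pairs priced below $c$. The pair $(i,j)$ is \emph{active at level $c$} if $c_{ij}=c$, $M_i^c>0$ and $R_j^c>0$. There is a \emph{tie} at level $c$ if some consumer has two active pairs at this level. A price vector without ties is \emph{regular}.

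Given $p^*\in\Omega$ and a number $z\ge0$ that is not a level of $p^*$, put
\[
U(z,\eta)=\{p\in\Omega:\ |p_j-p_j^*|<\eta\text{ if }p_j^*<z,\quad p_j>z\text{ if }p_j^*>z\}.
\]

\begin{lemma}\label{lem:cont}
Suppose that $p^*$ has no ties below $z$. For small $\eta$ and $p\in U(z,\eta)$, the pairs with $c_{ij}(p)\le z$ are those with $c_{ij}(p^*)<z$. As $\eta\to0$, the purchases $x_{ij}(p)$ at these pairs, and the numbers $e_j(p)$ with $p_j^*<z$, tend to their values at $p^*$ uniformly on $U(z,\eta)$.

At a regular point the functions $x$, $A$, $e$ and $b$ are continuous, and so is $M_{ij}$ whenever $x_{ij}>0$.
\end{lemma}

\begin{proof}
If $p_j^*>z$, all pairs of market $j$ are priced above $z$ at both $p$ and $p^*$. The other delivered prices change by less than $\eta$. This gives the first claim. It also shows that, for small $\eta$, the standard list at $p$ begins with these pairs in an order admissible at $p^*$.

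At $p^*$ all such orders give the same purchases, by induction on the level. Indeed, inactive pairs carry no trade. The active pairs at one level involve distinct consumers, so only their order within each market matters, and that order is fixed. For the same reason $M_{ij}=M_i^c$, in any admissible order, at a pair active at level $c$. This also holds for a domestic pair, which is either active or has $M_i^c=0$. There are finitely many orders, and the result of running each of them is continuous in $p$. For the last claim take $z$ above all levels.
\end{proof}

\section{Price dynamics with stochastic shocks}\label{sec:shocks}

Fix $\sigma_1,\dots,\sigma_n>0$ and independent Wiener processes $W_j$. Following \cite{ISV}, we consider the It\^o system
\begin{equation}\label{eq:sde}
dp_j=b_j(p)\,dt+\eps\sigma_jp_j\,dW_j,\qquad j=1,\dots,n,
\end{equation}
where $0<\eps\le1$ is the size of the shocks. For a fixed initial vector $p(0)\in\Omega$, let
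\[
\mu_{\eps,T}(B)=\frac1T\int_0^T\mathbb{P}\big(p(t)\in B\big)\,dt
\]
be the expected share of the period $[0,T]$ spent in the set $B$.

\begin{proposition}\label{prop:erg}
a) System \eqref{eq:sde} has a unique strong solution, which stays in $\Omega$ for all time.

b) It has a unique stationary distribution $\pi_\eps$. From every initial vector, the share of time spent in a Borel set $B$ converges almost surely to $\pi_\eps(B)$.

c) With $\mu_{\eps,\infty}:=\pi_\eps$, the measures $\mu_{\eps,T}$, $0<\eps\le1$, $\eps^{-2}\le T\le\infty$, are tight in $\Omega$.

d) For every neighborhood $B$ of $a$ we have $\liminf_{\eps\to0}\pi_\eps(B)>0$.
\end{proposition}

The proof is in appendix \ref{app:erg}. Part a) is the hypothesis made in \cite{ISV}, and it follows from a theorem of Veretennikov \cite{Ver}. Part c) says in particular that no price collapses to zero, even in the limit of vanishing shocks.

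A \emph{limit law} is any weak limit $\pi$ of a sequence $\mu_{\eps,T}$ with $\eps\to0$ and $\eps^{-2}\le T\le\infty$. This includes all limits of the stationary distributions. By c), every such sequence has a subsequence converging to a probability measure on $\Omega$.

\section{Price dynamics in the small-noise limit}\label{sec:limit}

Fix a limit law $\pi$ and a sequence $\mu_\eps=\mu_{\eps,T_\eps}\to\pi$. All limits in $\eps$ in this section are taken along this sequence. Restart \eqref{eq:sde} with the initial distribution $\mu_\eps$ and pass to slow time, $P(t)=p(t/\eps^2)$. With new Wiener processes,
\begin{equation}\label{eq:slow}
d\log P_j=\frac{b_j(P)}{\eps^2P_j}\,dt+dN_j,\qquad N_j(t)=\sigma_jW_j(t)-\tfrac12\sigma_j^2t .
\end{equation}
The measure $\mu_\eps$ is either stationary or an average over at least one unit of slow time. Hence, for every Borel function $f:\Omega\to[0,1]$,
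\begin{equation}\label{eq:stat}
\Big|\E f(P(t))-\int f\,d\mu_\eps\Big|\le t .
\end{equation}

The drift in \eqref{eq:slow} is large, so we first need functions of the prices that do not change quickly. For a bounded continuous $f$ put
\[
\Delta_f(\theta)=\sup_{t\le\theta}|f(P(t))-f(P(0))|,\qquad
\omega_f(\theta)=\limsup_{\eps\to0}\E\Delta_f(\theta).
\]
A \emph{cut-off} is a continuous function $\chi:\Omega\to[0,1]$ with $\omega_\chi(\theta)\to0$ as $\theta\to0$. The constant $1$ is a cut-off. We say that $b_j$ \emph{keeps its sign} on a set if it is nonnegative throughout the set or nonpositive throughout it.

The first lemma adapts the familiar fact that a stationary process which cannot increase is constant.

\begin{lemma}\label{lem:cut}
Let $\chi$ be a cut-off and $J\subset(0,\infty)$ a compact interval. Suppose that $b_j$ keeps its sign on $\{\chi>0,\ p_j\in J\}$. If $\varphi:(0,\infty)\to[0,1]$ is monotone, Lipschitz and constant on each side of $J$, then $\chi(p)\varphi(p_j)$ is a cut-off.
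\end{lemma}

\begin{proof}
Suppose that $b_j\le0$, the other case being symmetric. Since $\chi\varphi=\chi-\chi(1-\varphi)$, we may take $\varphi$ nondecreasing. Put $f=\chi\varphi$. We claim that
\begin{equation}\label{eq:onesided}
f(P(t))-f(P(s))\le Z:=2\Delta_\chi(\theta)+C\osc_{[0,\theta]}N_j,\qquad 0\le s\le t\le\theta,
\end{equation}
where $C$ is the Lipschitz constant of $y\mapsto\varphi(e^y)$.

If $\chi(P)$ vanishes somewhere on $[0,\theta]$, then $f(P)\le2\Delta_\chi(\theta)$ throughout. Otherwise, any increase of $\varphi(P_j)$ between $s$ and $t$ is also achieved over a subinterval on which $P_j\in J$. There $\log P_j-N_j$ is nonincreasing, so the increase is at most $C\osc N_j$. This proves \eqref{eq:onesided}.

Applying \eqref{eq:onesided} to the intervals $[0,t]$, $[t,\theta]$ and $[0,\theta]$, we get
\[
\Delta_f(\theta)\le2Z+f(P(0))-f(P(\theta)).
\]
By \eqref{eq:stat}, $\E\Delta_f(\theta)\le2\E Z+\theta$, and the lemma follows.
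\end{proof}

Call a nonempty set $F$ of regions \emph{one-sided at $p^*$} if there is a cut-off $\chi$ with $\chi(p^*)>0$ and the following property: on $\{\chi>0\}$, for each $j\in F$, the drift $b_j$ keeps its sign and $p_j$ stays in a compact subset of $(0,\infty)$. Let $O_F$ be the open set of all such $p^*$, and write $p_F=(p_j)_{j\in F}$.

The second lemma says that a drift acting in one direction only cannot confine prices to a null set, however strong it is. Its analytic step is a simple case of the regularity estimates for invariant measures in \cite{BKR}.

\begin{lemma}\label{lem:dens}
a) The image of $\pi|_{O_F}$ under $p\mapsto p_F$ is absolutely continuous.

b) If $\chi$ is as in the definition above and, for some $j\in F$, $|b_j|$ is bounded away from zero on $\{\chi>0\}$, then $\pi(\chi>0)=0$.
\end{lemma}

\begin{proof}
Fix $\chi$ as in the definition and $\theta\le1$. Let $\tau$ be the smaller of $\theta$ and the first zero of $\chi(P)$. For $j\in F$ put
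\[
v_j(p)=\frac{\log p_j}{\sigma_j},\qquad D_j(t)=\int_0^t\frac{b_j(P)}{\eps^2\sigma_jP_j}\,ds .
\]
Then $dv_j(P)=dD_j+dW_j-\frac12\sigma_jdt$. If $\tau>0$, the process $D_j$ is monotone on $[0,\tau]$ and $v_j(P)$ stays in a fixed bounded set. So the expected total variation of $D_j$ on $[0,\tau]$ is
\begin{equation}\label{eq:var}
\E|D_j(\tau)|\le C,
\end{equation}
where $C$, here and below, does not depend on $\eps$ or $\theta$.

Let $d=|F|$ and $\psi\in C_c^\infty(\mathbb R^d)$ with $0\le\psi\le1$. Put $g=\Gamma*\psi$, where $\Gamma$ is the Bessel kernel, so that $g-\nabla^2g=\psi$. Both $\Gamma$ and $\nabla\Gamma$ belong to $L^{(d+1)/d}$. It\^o's formula for $g(v(P))$, the bound \eqref{eq:var} and H\"older's inequality give
\[
\E\int_0^\tau\psi(v(P))\,dt\le C\big(\|g\|_\infty+\|\nabla g\|_\infty\big)\le C\|\psi\|_{L^{d+1}} .
\]
For $\tau<t\le\theta$ we have $\chi(P(t))\le2\Delta_\chi(\theta)$. Averaging \eqref{eq:stat} over $[0,\theta]$ therefore yields
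\begin{equation}\label{eq:green}
\int\chi\,\psi(v)\,d\mu_\eps\le\theta+2\E\Delta_\chi(\theta)+\frac1\theta\,\E\int_0^\tau\psi(v(P))\,dt .
\end{equation}
Letting $\eps\to0$, we obtain
\[
\int\chi\,\psi(v)\,d\pi\le\theta+2\omega_\chi(\theta)+C\theta^{-1}\|\psi\|_{L^{d+1}} .
\]
By monotone convergence this extends to indicators of open sets. Hence $\int_{\{v\in B\}}\chi\,d\pi\le\theta+2\omega_\chi(\theta)$ for every Lebesgue null Borel set $B$. Now let $\theta\to0$. Countably many sets $\{\chi>0\}$ cover $O_F$, which proves a).

In case b), \eqref{eq:var} gives $\E\tau\le C\eps^2$. Inequality \eqref{eq:green} also holds for $\psi=1$, and it then gives $\int\chi\,d\pi=0$.
\end{proof}

The sign of $b_j$ depends on the other prices, so cut-offs have to be built one coordinate at a time. This is possible because the purchases made below any level depend only on the prices below that level. The construction is carried out in appendix \ref{app:local}, and appendix \ref{app:null} deduces the next two propositions.

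\begin{proposition}\label{prop:regular}
For $\pi$-almost every $p$:
\begin{itemize}
\item[\textup{S1}] $p$ is a regular steady state.
\end{itemize}
\end{proposition}

Thus, in the limit, markets clear and no consumer is indifferent between two sources of supply that he could actually use.

\begin{proposition}\label{prop:select}
For $\pi$-almost every $p$:
\begin{itemize}
\item[\textup{S2}] No import exhausts both the buyer and the seller: if $i\ne l$ and $x_{il}>0$, then $M_{il}\ne c_{il}A_{il}$.
\item[\textup{S3}] For every anchor $r$, no consumer $i$ buys at a price above $c_{ir}$, and consumer $r$ buys everything available to him, i.e.\ $x_{rj}=A_{rj}$ for all $j$.
\end{itemize}
\end{proposition}

Let $\Sel$ be the set of prices satisfying S1--S3. It does not depend on the $\sigma_j$. A \emph{trading bloc} at $p$ is a connected component, with at least two regions, of the graph that joins $i$ and $j$ when one of them imports from the other. The following theorem collects the results and their economic consequences.

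\begin{theorem}\label{thm:main}
Let $\pi$ be any limit law of \eqref{eq:sde}. Then $\pi(\Sel)=1$, and the following statements hold.

I) At each $p\in\Sel$, every trading bloc contains an anchor that imports and whose local price is strictly higher than the delivered price of every shipment within the bloc.

II) Near each $p\in\Sel$, the drift $b_j$ vanishes identically for every region $j$ that is not an anchor at $p$. On the part of $\Sel$ where these regions form a given nonempty set $F$, the prices $p_F$ have a joint density under $\pi$.

III) If $a\in\LL$, then $\pi$ is the unit mass at $a$. In particular, $\pi_\eps$ converges to this unit mass as $\eps\to0$.

IV) If $a\notin\LL$, then trade takes place $\pi$-almost surely, $\pi$ has no atoms, and $\pi(\LL)=0$. In particular, $\pi_\eps(\LL)\to0$ as $\eps\to0$.
\end{theorem}

\begin{proof}
Propositions \ref{prop:regular} and \ref{prop:select} give $\pi(\Sel)=1$.

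\textbf{I)} Let $(r,l)$ be the last foreign pair in the standard list at which a purchase is made within the bloc. Market $l$ makes no later sale and $s_l=0$, so this purchase exhausts its stock. By S2, consumer $r$ has money left. Since $u_r=0$, he makes a later purchase, which must be domestic. Domestic pairs come first at equal prices, so $p_r>c_{rl}$. After $(r,r)$, consumer $r$ buys nothing and market $r$ sells nothing. Since $u_r=s_r=0$, region $r$ is an anchor.

\textbf{II)} If $e_l<0$, market $l$ is exhausted by a foreign purchase $(i,l)$, and $M_{il}>c_{il}A_{il}$ by S2. Both strict inequalities persist near $p$ by Lemma \ref{lem:cont}, so $u_l=s_l=0$ there. If $e_i>0$, consumer $i$ spends the last of his money at a foreign pair with $M_{il}<c_{il}A_{il}$, and in the same way $u_i=s_i=0$ near $p$. By Lemma \ref{lem:local} the set $F$ is one-sided at $p$, and Lemma \ref{lem:dens} gives the density.

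\textbf{III)} We first show, by induction on the rank of $p_l$ among the prices, that $e_l<0$ implies $p_l>a_l$. If consumer $l$ imports nothing before the pair $(l,l)$, then $Y_l=M_{ll}<p_lq_l$. If he imports from $k$ before it, then $e_k<0$ and
\[
p_l>p_k+\rho_{lk}>a_k+\rho_{lk}\ge a_l .
\]
Now suppose that there is trade at some $p\in\Sel$, and take $(r,l)$ as in I). Then $p_r>p_l+\rho_{rl}>a_l+\rho_{rl}\ge a_r$. But an anchor satisfies $p_rq_r=M_{rr}\le Y_r$, a contradiction. Hence $\Sel=\{a\}$.

\textbf{IV)} At $a$ every region is an anchor, and $a_i>a_r+\rho_{ir}$ for some $i$ and $r$. This violates S3. So there is trade at every point of $\Sel$, and I) gives $\Sel\cap\LL=\emptyset$. An exporter is not an anchor, so II) excludes atoms.

The statements about $\pi_\eps$ follow from tightness and from the fact that $\LL$ is closed.
\end{proof}

By II), only the prices of the anchors are held in place near a selected state. All the other prices move there as independent driftless geometric Brownian motions. The adjustment rule never registers the unsatisfied foreign demand for a cheap export.

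\begin{remark}
For $n\ge3$ and $a\notin\LL$, we do not prove that $\pi_\eps$ has a single limit, or that every point of $\Sel$ lies in the support of a limit. The theorem applies to all the limits. For two regions with symmetric costs the limit is identified below.
\end{remark}

\section{The volume of trade and the two-region case}\label{sec:volume}

Put $\xi_j=q_j-Y_j/p_j$. When positive, this is the surplus that region $j$ offers for export if it imports nothing. Let $w_j$ be the unique positive root of
\[
\sum_i\frac{Y_i}{w_j+\rho_{ij}}=\sum_iq_i .
\]
The next result holds for any number of regions and does not require the shocks to be small.

\begin{proposition}\label{prop:mono}
Under $\pi_\eps$, the variable $\xi_j$ has a nonincreasing density on $(0,q_j)$. If $w_j>a_j$, this density is constant on $(0,\,q_j-Y_j/w_j)$. Moreover, $\int(\xi_j-x)^2d\pi_\eps\ge x^2/4$ for every $x>0$.
\end{proposition}

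\begin{proof}
Let $g\in C_c^\infty(a_j,\infty)$. It\^o's formula for a primitive of $g$, together with stationarity, gives
\[
\frac{\eps^2\sigma_j^2}{2}\int p_j^2g'(p_j)\,d\pi_\eps=-\int b_j(p)g(p_j)\,d\pi_\eps .
\]
For $p_j>a_j$ we have $e_j<0$, so $u_j=0$ and $b_j\le0$. Hence the distribution of $p_j$, weighted by $p_j^2$, has a nonpositive distributional derivative on $(a_j,\infty)$. It therefore has a nonincreasing density there. Since $d\xi_j=Y_jp_j^{-2}dp_j$, this is the first claim.

If $s_j>0$, every consumer $i$ has spent his whole income at prices not exceeding $c_{ij}$. Then $\sum_iY_i/c_{ij}<\sum_iq_i$, that is, $p_j>w_j$. So $b_j=0$ whenever $a_j<p_j<w_j$, which gives the second claim.

A nonincreasing density is a mixture of uniform densities on intervals $(0,y)$. For each of these the mean of $(\xi_j-x)^2$ equals $y^2/3-xy+x^2\ge x^2/4$. On $\{\xi_j\le0\}$ we have $(\xi_j-x)^2\ge x^2$.
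\end{proof}

Suppose that region $j$ exports $x>0$ and imports nothing in a competitive equilibrium. The proposition shows that the root mean square deviation of its surplus from this competitive value is at least $x/2$, however small the shocks.

We now return to the model of \cite{ISV}: $n=2$ and $\rho_{12}=\rho_{21}=\rho$, with the regions numbered so that $a_1\ge a_2$. If $a_1-a_2\le\rho$, Theorem \ref{thm:main} gives convergence to autarky. If $a_1-a_2>\rho$, the root $w=w_2$ of
\[
\frac{Y_1}{w+\rho}+\frac{Y_2}{w}=q_1+q_2
\]
lies in $(a_2,\,a_1-\rho)$. The competitive prices are $(w+\rho,\,w)$, and the competitive volume of trade is $x^*=q_2-Y_2/w$.

\begin{theorem}\label{thm:two}
Let $n=2$, $\rho_{12}=\rho_{21}=\rho$ and $a_1-a_2>\rho$. Let $X$ be uniform on $(0,x^*)$. As $\eps\to0$, the stationary volume of trade $x_{12}$ converges in distribution to $X$, and $\pi_\eps$ converges to the distribution of the vector given by
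\begin{equation}\label{eq:arc}
p_2=\frac{Y_2}{q_2-X},\qquad p_1=\frac{Y_1-(p_2+\rho)X}{q_1}.
\end{equation}
The limit does not depend on $\sigma_1$ and $\sigma_2$.
\end{theorem}

\begin{proof}
Let $\pi$ be a limit of the $\pi_\eps$. By Theorem \ref{thm:main}, at $\pi$-almost every point an anchor $r$ imports from the other region $l$, and $p_r>p_l+\rho$. An anchor exports nothing, so $Y_l=M_{ll}<p_lq_l$. Therefore $a_r\ge p_r>a_l+\rho$, which forces $r=1$ and $l=2$.

Market clearing gives $x_{12}=\xi_2>0$, and the budget of consumer $1$ gives \eqref{eq:arc} with $\xi_2$ in place of $X$. The inequality $p_1>p_2+\rho$ becomes $Y_1/(p_2+\rho)+Y_2/p_2>q_1+q_2$, that is, $\xi_2<x^*$.

Thus every limit gives full mass to the open set $\{0<\xi_2<x^*\}$, so its $\pi_\eps$-measure tends to one. By Proposition \ref{prop:mono}, $\xi_2$ is exactly uniform conditionally on this set, for every $\eps$. This identifies $\pi$. Finally, $x_{12}$ is continuous $\pi$-almost everywhere by S1 and Lemma \ref{lem:cont}.
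\end{proof}

\begin{remark}
In the notation of \cite{ISV}, the curve \eqref{eq:arc} is the arc of the hyperbola $h_3$ between the autarky point $\tilde E$ and the line $p_1=p_2+\rho$. The rest of $h_3$ and all of $h_4$ receive no mass, although they contain a continuum of steady states obeying the law of one price. The impression given by the simulations in \cite{ISV} is thus correct for the \emph{set} of steady states. When $a_1-a_2>\rho$, however, no individual steady state retains a positive share of time in the limit.
\end{remark}

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{subsection}{0}\setcounter{equation}{0}\setcounter{theorem}{0}

\subsection{Proof of Proposition \ref{prop:erg}}\label{app:erg}

We use the slow time of \eqref{eq:slow}, now with a deterministic initial vector. Put $z_0=\min(\underline\rho,a_1,\dots,a_n)$. We have
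\begin{equation}\label{eq:bounds}
-p_j\le b_j\le C-p_j,\qquad b_j\le0\ \text{ if }p_j\ge a_j,\qquad b_j\ge0\ \text{ if }p_j\le z_0 .
\end{equation}
The upper bound holds because $u_j+p_j(q_j-s_j)\le\sum_iY_i$. The last two claims follow from \eqref{eq:sign}, since $M_{jj}\le Y_j$, with equality when $p_j\le\underline\rho$.

\textbf{1) Well-posedness.} For an equation in $\mathbb R^n$ with bounded Borel drift and constant nondegenerate diffusion matrix, there is a unique strong solution \cite{Ver}, and it is a Feller process \cite[Ch.~7]{SV}. In the variables $\log P_j$ our drift is Borel and locally bounded, so these results apply after truncation. By \eqref{eq:bounds},
\[
\log P_j(0)-t/\eps^2+N_j(t)\le\log P_j(t)\le\log\max(P_j(0),a_j)+\osc_{[0,t]}N_j .
\]
These bounds are locally uniform in the initial vector, so the truncation can be removed. This gives a) and the Feller property. Girsanov's theorem, applied to the truncated equations, shows that all transition probabilities are equivalent to Lebesgue measure on $\Omega$. Also, \eqref{eq:bounds} gives
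\begin{equation}\label{eq:moment}
\E P_j(t)\le\max(P_j(0),C).
\end{equation}

\textbf{2) Return to autarky.} Suppose that $p_l\le a_le^{2\eta}$ for all $l$, where $0<\eta\le1$. Let $\sum'_k$ run over the markets that consumer $l$ visits before his own. These satisfy $p_k<c_{lk}<p_l$. For $i\ne l$, \eqref{eq:update} gives
\[
A_{il}\le(q_l-M_{ll}/p_l)^+\le(q_l-Y_l/p_l)^++\textstyle\sum'_kA_{lk}\le2\eta q_l+\sum'_kA_{lk}.
\]
By induction on the rank of $p_l$, all foreign $A_{il}$ are at most $C\eta$. Hence $u_j\ge q_j(a_j-p_j)-C\eta$. Fix $0<\delta<\min_ja_j$. For all sufficiently small $\eta$ we obtain
\begin{equation}\label{eq:push}
b_j\ge\delta/2\quad\text{if }p_j\le a_j-\delta\text{ and }p_l\le a_le^{2\eta}\text{ for all }l.
\end{equation}

Given $K$, choose $\lambda>0$ with $Ke^{-\lambda}\le\min_ja_j$. The event
\[
G=\{|N_j(t)+\lambda\min(2t,1)|<\eta\ \text{ for all }j\text{ and }t\le1\}
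\]
has a probability $\kappa>0$ that does not depend on $\eps$. Let $P(0)\in(0,K]^n$ and suppose that $G$ occurs.

The drift of $P_j$ is nonpositive above $a_j$. Arguing from the last time at which $P_j\le a_j$, or from time $0$ if there is none, we find $P_j\le a_je^{2\eta}$ on $[1/2,1]$. So \eqref{eq:push} applies on this interval. If $P_j\ge a_j-\delta$ at some time in it, then $P_j(1)\ge e^{-2\eta}(a_j-\delta)$. Otherwise
\[
P_j(1)\ge\int_{1/2}^1\eps^{-2}b_j(P(t))\,e^{N_j(1)-N_j(t)}\,dt\ge\frac{e^{-2\eta}\delta}{4\eps^2}.
\]
In either case
\begin{equation}\label{eq:return}
e^{-2\eta}\min\big(a_j-\delta,\ \delta/(4\eps^2)\big)\le P_j(1)\le a_je^{2\eta}.
\end{equation}

\textbf{3) Tightness and ergodicity.} Put $\Phi(p)=\sum_j(\log(z_0/p_j))^+$. By \eqref{eq:bounds},
\[
\Phi(P(t))\le\Phi(P(0))+\sum_j\osc_{[0,t]}N_j .
\]
On $G$, for $P(0)\in(0,K]^n$, the value $\Phi(P(1))$ is bounded uniformly in $\eps\le1$ by \eqref{eq:return}. The Markov property now gives
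\[
\E\Phi(P(t+1))\le\E\Phi(P(t))-\kappa\,\E\big[\Phi(P(t));\,P(t)\in(0,K]^n\big]+C .
\]
Integrate over $[0,\eps^2T]$, where $1\le\eps^2T<\infty$. We get $\int_{(0,K]^n}\Phi\,d\mu_{\eps,T}\le C/\kappa$, with $C$ independent of $\eps$ and $T$. Together with \eqref{eq:moment}, this proves tightness for finite $T$.

By the Krylov--Bogoliubov theorem, any weak limit of $\mu_{\eps,T}$ as $T\to\infty$ is stationary. By Doob's theorem, mutual equivalence of the transition probabilities makes the stationary distribution unique and ergodic (for both theorems see \cite[Chs.~3--4]{DZ}). It lies in the closure of a tight family, which completes c). Birkhoff's theorem gives b) for $\pi_\eps$-almost every initial vector. Since the distribution of $P(1)$ is equivalent to $\pi_\eps$, b) holds for every initial vector.

Finally, choose $K$ with $\pi_\eps((0,K]^n)\ge1/2$ for all $\eps$. Given $B$, take $\delta$ and $\eta$ so small that \eqref{eq:return} implies $P(1)\in B$ for small $\eps$. Stationarity then gives $\pi_\eps(B)\ge\kappa/2$, which is d). \qed

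\subsection{Construction of the cut-offs}\label{app:local}

Fix $p^*\in\Omega$. In this subsection levels, active pairs, ties and the numbers $M_i^c$, $R_j^c$ refer to $p^*$. Let $z\ge0$ be a number that is not a level and has no ties below it. We say that $z$ is \emph{reached} if for every $\eta>0$ there is a cut-off $\chi$ with $\chi(p^*)=1$ and $\{\chi>0\}\subset U(z,\eta)$. The number $0$ is reached, with $\chi=1$.

Suppose that no consumer has two active foreign pairs at level $c$. If consumer $h$ has an active foreign pair $(h,l)$ at this level, put
\begin{equation}\label{eq:alpha}
\alpha_h=\Big(R_l^c-\frac1c\sum_{k\succ_lh,\ c_{kl}(p^*)=c}M_k^c\Big)^+ .
\end{equation}
Otherwise put $\alpha_h=0$. In both cases let $t_h=(M_h^c-c\alpha_h)/q_h$.

\begin{lemma}\label{lem:step}
Let $z$ be reached and $z<c<z'<z''<z+\underline\rho$. Suppose that $[z,z'']$ contains no level except possibly $c$, and that no consumer has two active foreign pairs at level $c$.

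a) If there is no tie at level $c$, then $z'$ is reached.

b) If there is a tie at level $c$, there is an active foreign pair $(i,l)$ with $p_i^*=p_l^*+\rho_{il}=c$, such that either $t_i=c$ or $\{i,l\}$ is one-sided at $p^*$.
\end{lemma}

\begin{proof}
Start with a cut-off $\chi$ such that $\chi(p^*)=1$ and $\{\chi>0\}\subset U(z,\eta)$. Below, $o(1)$ denotes terms that tend to zero with $\eta$, uniformly on $\{\chi>0\}$.

By Lemma \ref{lem:cont}, the money and the stocks left at $p$ after the pairs priced at most $z$ are $M_k^c+o(1)$ and $R_l^c+o(1)$. A market with $p_l^*>z$ delivers abroad only at prices above $z+\underline\rho>z''$. Hence the foreign pairs priced in $(z,z'']$ at $p$ are exactly those of level $c$ at $p^*$, and their prices are $c+o(1)$.

Let $H=\{h:p_h^*>z\}$. Order $H$ so that consumers who are active at level $c$ in the same foreign market appear in that market's priority order. This is possible because each has at most one such market. We go through $H$ and multiply $\chi$ by a function of each $p_h$ in turn, maintaining the following property:
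\begin{itemize}
\item[$(*)$] If $k$ has been treated and has an active foreign pair at level $c$, then $p_k>z'$ on $\{\chi>0\}$.
\end{itemize}

\textbf{1) The sign of $b_h$.} Let $h$ be the next consumer. Suppose first that he has an active foreign pair $(h,l)$. Every $k$ in the sum \eqref{eq:alpha} arrives at market $l$ with the money $M_k^c+o(1)$. This is clear if $M_k^c=0$. Otherwise $(k,l)$ is active, so his other foreign pairs of level $c$ have stock $o(1)$. His domestic pair is priced at most $z$ if $k\notin H$, and above $z'$ by $(*)$ if $k\in H$, so it does not intervene. By \eqref{eq:update} we conclude that $A_{hl}(p)=\alpha_h+o(1)$.

Now let $h$ be arbitrary, and let $J\subset(z,z'')$ be a compact interval with $t_h\notin J$. Take $p$ with $\chi(p)>0$ and $p_h\in J$. If $J$ lies to the left of $t_h$, then $M_h^c>0$, so the inactive pairs of $h$ at level $c$ have stock $o(1)$. For small $\eta$,
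\[
M_{hh}(p)\ge M_h^c-c\alpha_h-o(1)>p_hq_h ,
\]
and $b_h\ge0$. If $J$ lies to the right of $t_h$, then for small $\eta$, by \eqref{eq:update},
\[
u_h(p)\le\big(M_h^c-c\alpha_h-p_hq_h+o(1)\big)^+=0 ,
\]
and $b_h\le0$. Thus $b_h$ keeps its sign on $\{\chi>0,\ p_h\in J\}$, and Lemma \ref{lem:cut} applies to $J$.

\textbf{2) Cutting off $p_h$.} If $p_h^*>c$, then $p_h^*>z''$. Choose $J\subset(z',z'')$ avoiding $t_h$, and multiply $\chi$ by a function of $p_h$ that rises from $0$ to $1$ across $J$. Then $p_h>z'$ on $\{\chi>0\}$.

If $p_h^*=c$, fix $\eta'>0$ and choose one interval on each side of $c$, both within distance $\eta'$ of $c$ and avoiding $t_h$. Multiply $\chi$ by a function rising from $0$ to $1$ across the left interval, and by one falling from $1$ to $0$ across the right interval. Then $|p_h-c|<\eta'$ on $\{\chi>0\}$.

In both cases $\chi(p^*)=1$ is preserved. The intervals depend only on $p^*$ and $\eta'$, so they can all be chosen before $\eta$.

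\textbf{3) Conclusion.} Property $(*)$ is preserved unless $p_h^*=c$ and $h$ has an active foreign pair at level $c$. Under our hypothesis, such an $h$ exists exactly when there is a tie at level $c$.

If there is no tie, we treat all of $H$. With $\eta\le\eta'$ we end with $\{\chi>0\}\subset U(z',\eta')$, which proves a).

Otherwise stop at the first such consumer $i$, with active pair $(i,l)$. Suppose that $t_i\ne c$. Steps 1) and 2) still apply to $i$, and they confine $p_i$ to a compact interval around $c$ on which $b_i$ keeps its sign. Since $p_l^*=c-\rho_{il}<z$, the price $p_l$ is within $\eta$ of $p_l^*$. Market $l$ has the stock $R_l^c+o(1)>0$ after its local consumer has been served, so $u_l=0$ and $b_l\le0$. This proves b).
\end{proof}

\begin{lemma}\label{lem:local}
a) If $p^*$ has no ties below $c$, every nonempty subset of $\{j:\ p_j^*<c,\ e_j(p^*)\ne0\}$ is one-sided at $p^*$.

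b) If $p^*$ is regular, every neighborhood of $p^*$ contains a set $\{\chi>0\}$, where $\chi$ is a cut-off with $\chi(p^*)=1$.
\end{lemma}

\begin{proof}
Let $z$ be a number that is not a level and has no ties below it. Divide $[0,z]$ into finitely many intervals of length less than $\underline\rho$, each containing at most one level, with endpoints that are not levels. Repeated use of Lemma \ref{lem:step} a) shows that $z$ is reached. For a), take $z$ just below $c$ and use Lemma \ref{lem:cont} and \eqref{eq:sign}. For b), take $z$ above all levels.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:regular} and \ref{prop:select}}\label{app:null}

We show that each excluded configuration imposes a nontrivial equation on a one-sided set of prices. The following lemma removes the prices of the anchors from these equations.

\begin{lemma}\label{lem:elim}
Let $B\subset\Omega$ be a set of prices whose standard lists begin with the same segment $\Lambda$. Suppose that $F=\{j:\ (j,j)\in\Lambda,\ e_j\ne0\}$ is the same at all points of $B$.

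a) The money held by each consumer at each stage of $\Lambda$ coincides on $B$ with a continuous nonnegative function of $p_F$.

b) If $l\in F$ and market $l$ has stock left after $\Lambda$ at all points of $B$, these functions can be taken independent of $p_l$.
\end{lemma}

\begin{proof}
Run $\Lambda$. A market $j\notin F$ that occurs in $\Lambda$ belongs to an anchor. Its domestic pair sets the money of consumer $j$ to zero, and its other pairs carry no trade. These steps involve no prices. The remaining steps are given by \eqref{eq:update} and involve only $p_F$. In case b), each pair $(k,l)$ simply sets the money of consumer $k$ to zero, so neither $p_l$ nor the stock of market $l$ is needed.
\end{proof}

In case b), consider an equation
\begin{equation}\label{eq:null}
\sum_k\frac{m_k}{p_l+\rho_{kl}}=Q ,
\end{equation}
where $Q>0$ is a constant and the $m_k$ are among these functions. For fixed values of the other prices it has at most one solution $p_l$. By Fubini's theorem it confines $p_F$ to a Lebesgue null set. By Lemma \ref{lem:dens} a), the points of $B\cap O_F$ that satisfy it form a $\pi$-null set. There are only finitely many choices of $\Lambda$, of $F$ and of the indices involved, so we may fix them in each case below.

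\begin{proof}[Proof of Proposition \ref{prop:regular}]
Consider the points that have a tie, and let $c$ be the lowest level of a tie. By Lemma \ref{lem:step} b), applied with $z$ just below $c$, there are three cases.

\textbf{1)} Some consumer $i$ has two active foreign pairs $(i,k)$ and $(i,l)$ at level $c$. Both markets have stock left after serving their local consumers, so $e_k,e_l<0$. By Lemma \ref{lem:local} a), $\{k,l\}$ is one-sided. Since $p_k+\rho_{ik}=p_l+\rho_{il}$, these points form a null set by Lemma \ref{lem:dens} a).

\textbf{2)} We have $p_i=p_l+\rho_{il}$, and $\{i,l\}$ is one-sided. These points form a null set for the same reason.

\textbf{3)} There is an active foreign pair $(i,l)$ at level $c$ with $t_i=c$, that is,
\[
M_i^c/c=q_i+\alpha_i .
\]
Let $\Lambda$ consist of the pairs priced below $c$. The corresponding set $F$ is one-sided by Lemma \ref{lem:local} a). It contains $l$, and market $l$ has stock left after $\Lambda$. For $k\succeq_li$, put $m_k=M_{kl}$ if $(k,l)\in\Lambda$, and $m_k=M_k^c$ otherwise.

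If $\alpha_i=0$, then $m_i/(p_l+\rho_{il})=q_i$. If $\alpha_i>0$, we use \eqref{eq:alpha} and $R_l^c=q_l-\sum_{(k,l)\in\Lambda}m_k/c_{kl}$ to obtain
\[
\sum_{k\succeq_li}\frac{m_k}{p_l+\rho_{kl}}=q_l+q_i .
\]
Both equations have the form \eqref{eq:null}, so these points form a null set as well.

Thus $\pi$-almost every point is regular. If $b_j\ne0$ at a regular point, then $b_j$ keeps its sign and is bounded away from zero nearby. By Lemmas \ref{lem:local} b) and \ref{lem:dens} b), this point has a $\pi$-null neighborhood. Hence $b=0$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:select}]
It is enough to consider regular points. At such a point, by Lemma \ref{lem:local} b), any nonempty set of regions whose drifts keep their signs in a neighborhood is one-sided. Every region with $e_j\ne0$ has this property.

\textbf{1)} Suppose that S2 fails at the pair $(i,l)$. Let $\Lambda$ consist of the pairs preceding it. Market $l$ has stock left after $\Lambda$, so $l\in F$, and each $k\succ_li$ spends there all the money he brings. The equality $M_{il}=c_{il}A_{il}$ therefore reads
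\[
\sum_{k\succeq_li}\frac{M_{kl}}{p_l+\rho_{kl}}=q_l .
\]
This has the form \eqref{eq:null}, and $F$ is one-sided. So these points form a null set.

\textbf{2)} Suppose that S3 fails for an anchor $r$. If $x_{ik}>0$ and $c_{ik}>c_{ir}$ for some $i$ and $k$, the same is true nearby. Consumer $i$ then leaves market $r$ with money, so $s_r=0$ and $b_r\ge0$ nearby. If $x_{rj}<A_{rj}$ for some $j$, this also persists, so $u_r=0$ and $b_r\le0$ nearby.

Let $\Lambda$ consist of the pairs preceding $(r,r)$. In both cases $F\cup\{r\}$ is one-sided, and $r\notin F$. By Lemma \ref{lem:elim} a), the equality $p_r=M_{rr}/q_r$ confines $p_{F\cup\{r\}}$ to the graph of a continuous function of $p_F$, or to a single point if $F$ is empty. This set is Lebesgue null, and Lemma \ref{lem:dens} a) completes the proof.
\end{proof}

\end{document}
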